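# Which Network Does the Plurality Vote Elect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning via plurality vote (FedVote) trains a binary neural network from one-bit client messages. Its goal is to minimize the loss over binary weights, but its analysis controls only the gradient of a continuous relaxation. We determine which binary network the vote elects in the long run. For many clients and a small learning rate, we compute the stationary distribution on the exponential scale, allowing nonconvex losses, heterogeneous data, and local stochastic gradient steps. The vote elects a globally optimal network for all smooth losses with a regular critical set if and only if the normalization function is a sine and the clipping threshold is below an explicit, dimension-free level. With any other choice, including the default tanh, there is a strongly convex loss for which it elects the worst network.

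## I. Introduction

Binary weights reduce both the communication cost of federated training and the cost of running the trained model. FedVote, due to Yue, Jin, Wong, and Dai [1], is built on this observation. Each client trains real latent weights through a normalization function such as tanh and uploads a randomly rounded binary vector. The server counts the votes, clips the frequencies away from $0$ and $1$, and broadcasts them. The deployed network takes the winning sign in each coordinate.

Two issues remain unresolved. First, the convergence theorem in [1] bounds an averaged gradient norm at real-valued weights, so it does not identify the elected network. Even the exact minimizer of a convex relaxation can have the wrong signs. Second, the normalization function is tuned only for its steepness, and clipping is treated as a numerical safeguard. Their effect on the outcome of the election is unknown.

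In this paper, we show that these two choices decide whether FedVote solves its discrete problem. Our contributions are the following.

1. We find the exponential rate of the stationary probability of every vote count. It does not depend on the mini-batch noise or on how the data are divided among clients.
2. We show that with a sine normalization, FedVote minimizes the loss plus a fixed price for each weight on which the clients disagree. The clipping threshold sets the price.
3. We characterize the designs that elect a global optimum. With $M$ clients, $\tau$ local steps, learning rate $\eta$, and an $L$-smooth loss, the normalization $\sin h$ and the threshold $e^{-LM\eta\tau}/M$ succeed. Every normalization other than a sine can elect the worst network, and so can $\sin h$ with any smaller constant in the exponent.

The results are asymptotic in $M$ for a fixed dimension. They concern the stationary distribution, which can take exponentially many rounds to reach.

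## II. Related Work

Averaging randomly drawn binary vectors is used in [1] and in federated mask training [2]. For centralized training, Li et al. [3] modeled stochastic rounding as a Markov chain and showed that shrinking the learning rate does not make it concentrate on minimizers. Ajanthan et al. [4] interpreted straight-through updates as mirror descent, and Eamaz [5] studied where straight-through training comes to rest. To our knowledge, the network elected by FedVote has not been characterized.

Our analysis follows the theory of Freidlin and Wentzell [6]. Azizian et al. [7] used this theory to find the long-run distribution of stochastic gradient descent (SGD) with nondegenerate noise, whose ground state depends on the noise statistics. Their theorem does not cover FedVote, where the noise degenerates on every proper face of the cube and leaving a face carries a fixed cost. We borrow two techniques: identifying a rate function by balancing fluxes across cuts, from Puhalskii [8], and smoothing subsolutions of Hamilton–Jacobi equations, as in [9].

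The vote count is a Wright–Fisher chain, with gradients in the role of selection and clipping in the role of mutation. Similar chains occur in estimation-of-distribution algorithms [10]. The angle coordinate used below is Fisher's [11], and potentials for a single locus appear in [12]. For the Wright–Fisher diffusion with gradient selection, Wright's formula gives the stationary density [13], [14]. Rare mutation leads to a Gibbs law on genotypes [15] and to rate functions that count alleles [16]. These results suggest the form of our Theorem 2, but they do not imply it. The diffusion limit keeps $M\eta$ bounded, whereas here even $M\eta^2$ diverges, and we have no formula for the stationary law of the chain. Large deviations of discrete Wright–Fisher chains were used for quasispecies models in [17], [18].

## III. Preliminaries

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $t_+=\max(t,0)$. Scalar functions act on vectors entrywise. Constants $C$ do not depend on $M$ or on the state of the algorithm. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in the state as $M\to\infty$.

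### A. FedVote

Let $f$ be the global loss on $[-1,1]^d$. The goal is to attain
$$f_*=\min_{s\in\{-1,1\}^d}f(s).$$
We call the average of the $M$ votes the *tally*. It lies in the grid $\mathcal G_M=\{-1,-1+2/M,\dots,1\}^d$. Given a tally $w$, a round with normalization function $\varphi$ and clipping threshold $p_{\min}$ has three steps.

1. The server clips each $w_i$ to $[-1+2p_{\min},\,1-2p_{\min}]$ and broadcasts the result $\hat w$.
2. Client $m$ sets $h^{(0)}=\varphi^{-1}(\hat w)$ and runs SGD with its stochastic gradients $g_{m,t}$:
$$h^{(t+1)}=h^{(t)}-\eta\,\varphi'(h^{(t)})\odot g_{m,t}\big(\varphi(h^{(t)})\big),\qquad 0\le t<\tau. \tag{1}$$
3. Client $m$ draws independent signs $v_{m,i}$ with means $z_{m,i}=\varphi(h_i^{(\tau)})$. The next tally is $w'=\frac1M\sum_m v_m$.

The *elected network* is $\operatorname{sign}(w)$, with ties broken arbitrarily.

### B. The Tally as a Markov Chain

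Coordinate $i$ is *unanimous* if $|w_i|=1$ and *undecided* otherwise. Let $n(w)$ count the undecided coordinates. Under the assumptions below, the tally is a Markov chain whose transition probabilities $P(w,w')$ are all positive. We denote its stationary distribution by $\pi$.

## IV. Proposed Sine-FedVote Algorithm

We keep the protocol and change its two design choices.

### A. Normalization

A vote with mean $w$ has variance $1-w^2$. The update (1) moves that mean in proportion to $\varphi'(h)^2$. The relevant feature of $\varphi$ is the ratio
$$\kappa(w)=\frac{\varphi'(\varphi^{-1}(w))^2}{1-w^2}. \tag{2}$$
For a single weight, we will see that the vote compares $+1$ with $-1$ through $\int_{-1}^1\kappa f'$, while the correct comparison is $\int_{-1}^1 f'$. We therefore want $\kappa$ to be constant.

Solving $\kappa\equiv a^2$ gives $\varphi(h)=\sin(ah+h_0)$ on $|ah+h_0|<\pi/2$, with $a>0$. We call such a function a *sine*. In contrast, $\tanh(ah)$ has $\kappa(w)=a^2(1-w^2)$.

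### B. Clipping

Put $\varepsilon=\eta\tau$ and $\beta=2M\varepsilon$. We parametrize the threshold by a fixed $\lambda\ge0$:
$$p_{\min}=e^{-\lambda\beta}/M. \tag{3}$$
Clipping then changes only the unanimous coordinates. Sine-FedVote takes $\varphi(h)=\sin h$ and $\lambda=L/2$, where $L$ is a Lipschitz constant of $\nabla f$.

## V. Analysis of Algorithm

We fix $d,\tau,f,\varphi,\lambda$ and let $M\to\infty$.

### A. Assumptions

**Assumption 1.** (Normalization) The function $\varphi$ is a $C^2$ bijection from an open interval $I\subseteq\mathbb R$ onto $(-1,1)$, with $\varphi'>0$ and $\varphi''$ bounded. The function $\kappa$ extends continuously to $[-1,1]$.

This covers tanh, erf, and sines.

**Assumption 2.** (Stochastic gradients) The random maps $g_{m,t}:[-1,1]^d\to\mathbb R^d$ are bounded and Lipschitz, with deterministic constants independent of $M$. The tuples $(g_{m,t})_{t<\tau}$ are independent across clients and are redrawn independently from the same laws in each round. Moreover, $\frac1{M\tau}\sum_{m,t}\mathbb E\,g_{m,t}=\nabla f$.

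The clients' losses need not be close to one another. Define the angles $\theta=\arcsin w$ and the vector field
$$b_i(\theta)=\cos\theta_i\;\kappa(w_i)\,\partial_if(w),\qquad w=\sin\theta. \tag{4}$$
It is tangent to every face of the cube. It vanishes exactly when $\partial_if(w)=0$ for every undecided $i$.

**Assumption 3.** (Critical set) On each closed face, the zero set of $b$ has finitely many connected components. Any two points of a component are joined within it by a curve of finite length in $\theta$.

A similar condition is used in [7]. It holds whenever $f$ is real analytic near the cube, because the zero set is then compact and semianalytic in $\theta$ [19].

**Assumption 4.** (Learning rate) $\eta\log M\to0$ and $M\eta^2/\log M\to\infty$.

For instance, $\eta=M^{-\alpha}$ with $0<\alpha<1/2$ is allowed. Our first lemma describes local training. It also shows that a sine needs no projection step. All proofs are in the Appendix.

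**Lemma 1.** (Local update) *For large $M$, the latent weights stay in $I$, and*
$$z_{m,i}=\hat w_i-\varepsilon(1-\hat w_i^2)\gamma_{m,i}.$$
*Given $w$, the vectors $\gamma_m$ are independent, $\|\gamma_m\|\le C$, and $\frac1M\sum_m\mathbb E\gamma_{m,i}=\kappa(w_i)\partial_if(w)+o(1)$.*

### B. Transition Costs

A coordinate with one dissenting vote behaves very differently from a unanimous one, although the two have the same limit in the cube. To keep them apart, we use the disjoint union of the $3^d$ closed faces,
$$X=\{(\Gamma,w):\Gamma\text{ is a closed face of }[-1,1]^d,\ w\in\Gamma\}.$$
We identify a point $w$ of the cube with $(\Gamma,w)$, where $\Gamma$ is the smallest face containing it, so that $\dim\Gamma=n(w)$. The space $X$ is compact, and each of its points is a limit of tallies.

A *route* in $X$ is a finite sequence of moves of three kinds.

- Follow a curve of finite length in $\theta$ within one face, at cost $\frac12\int\big(\langle b,d\theta\rangle+\|b\|\,\|d\theta\|\big)$.
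- Pass from $(\Gamma',w)$ to $(\Gamma,w)$, where $\Gamma'$ is a facet of $\Gamma$, at cost $\lambda$.
- Make the reverse passage, at cost $0$.

Let $Q(x,y)$ be the infimum of the costs of routes from $x$ to $y$. It is finite and nonnegative, and it obeys the triangle inequality. Within a face, $Q(x,y)\le\max\|b\|\cdot\|\theta(x)-\theta(y)\|$, so $Q$ is continuous.

Let $Z=\{b=0\}\subset X$ have components $Z_1,\dots,Z_J$. By Assumption 3, $Q$ vanishes within each component. Hence $Q(Z_j,y)$ and $Q_{jk}=Q(Z_j,Z_k)$ do not depend on the points chosen. Let $T_j$ be the least weight of a spanning tree on $[J]$ directed toward $j$, where the edge $k\to l$ weighs $Q_{kl}$. Set
$$V(y)=\min_j\,[T_j+Q(Z_j,y)]-\min_jT_j. \tag{5}$$

### C. Stationary Analysis

**Theorem 1.** *Under Assumptions 1 to 4, uniformly over $w\in\mathcal G_M$,*
$$\pi(w)=\exp\big(-\beta\,[V(w)+o(1)]\big).$$

The rate takes a simple form when $b$ is a gradient.

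**Theorem 2.** *Suppose in addition that $\kappa(w_i)\partial_if=\partial_iE$ for all $i$ and some $C^1$ function $E$ on the cube. Then*
$$V(w)=F(w)-\min_{[-1,1]^d}F,\qquad F(w)=E(w)+\lambda\,n(w). \tag{6}$$
*There is $c>0$ such that, for large $M$ and with $\pi$-probability at least $1-e^{-c\beta}$, the elected network $s$ satisfies $s_iw_i^\circ\ge0$ for all $i$, for some minimizer $w^\circ$ of $F$.*

For a sine, Theorem 2 applies to every loss, with $E=a^2f$. Clipping thus acts as an $\ell_0$ penalty on the undecided weights. This leads to our main result.

**Theorem 3.** *Fix $L>0$ and $d\ge1$, and let Assumptions 1 and 4 hold. The conclusions below hold with $\pi$-probability at least $1-e^{-c\beta}$ for large $M$, where $c>0$ does not depend on $M$.*

*(i) Let $\varphi(h)=\sin(ah+h_0)$. For every loss with $L$-Lipschitz gradient satisfying Assumptions 2 and 3, the elected network $s$ obeys*
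$$f(s)-f_*\le d\left(\frac L2-\frac{\lambda}{a^2}\right)_+. \tag{7}$$
*No smaller bound holds for all such losses. In particular, $s$ is a global optimum when $\lambda\ge a^2L/2$.*

*(ii) Suppose that $\varphi$ is not a sine, or that it is a sine and $\lambda<a^2L/2$. Then there is a polynomial loss, strongly convex and with $L$-Lipschitz gradient on the cube, for which the elected network is the unique maximizer of $f$ on $\{-1,1\}^d$. This happens even if every client uses the exact gradient of $f$. If $\varphi$ is not a sine, one loss works for all $\lambda\ge0$.*

**Remark 1.** For a sine with $\lambda>a^2L/2$, the vote is also unanimous with probability tending to one. Indeed, unbiased rounding of $w$ gives $f_*\le f(w)+Ln(w)/2$. Hence $F(w)\ge a^2f_*+\lambda-a^2L/2$ whenever $n(w)\ge1$.

**Remark 2.** One can keep $\tanh(ah)$ and instead omit the factor $\varphi'$ in (1), which gives the mirror descent update of [4]. The identity
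$$\tanh(x-t)-\tanh x=-\frac{(1-\tanh^2x)\tanh t}{1-\tanh x\,\tanh t}$$
yields Lemma 1 with $\kappa\equiv a$. The proofs use local training only through that lemma. Hence this variant satisfies (7) with $a$ in place of $a^2$.

**Remark 3.** The stationary distribution is reached in $e^{O(\beta)}$ rounds. To see this, take $1/\varepsilon\ll k\ll\beta$. By Lemma 3 in the Appendix and compactness, the chain reaches a given vertex from any tally within $k$ rounds with probability at least $e^{-\beta(\max Q+o(1))}$. It stays there with probability at least $16^{-d}$ per round. By Doeblin's condition, $e^{(\max Q+\delta)\beta}$ rounds suffice for any $\delta>0$. For $\lambda>0$, exponential time is also necessary, since leaving a vertex takes at least $e^{\lambda\beta}/(2d)$ rounds on average.

## VI. An Example

Let $f(w)=\sum_i\ell(w_i)$, with the convex function
$$\ell(w)=\tfrac54w+\tfrac13(1-w)^3,\qquad -1\le w\le 1.$$
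Since $\ell(1)=15/12$ and $\ell(-1)=17/12$, the best network is $\mathbf 1=(1,\dots,1)$ and the worst is $-\mathbf 1$.

**Tanh Normalization.** Theorem 2 applies with $E(w)=\sum_ie(w_i)$, where $e'=a^2(1-w^2)\ell'$. We have $e'>0$ on $[0,1)$ and
$$e(1)-e(-1)=a^2\left(\tfrac53-\tfrac85\right)>0.$$
Every minimizer of $F$ therefore has negative entries. The vote elects $-\mathbf 1$ for every steepness $a$ and every $\lambda$.

**Sine Normalization.** With $\varphi(h)=\sin h$, we have $E=f$. The minimum of $\ell$ is $\ell(1)-5\sqrt5/12$, attained at $1-\sqrt5/2<0$. The vote elects $-\mathbf 1$ for $\lambda<5\sqrt5/12$ and $\mathbf 1$ for $\lambda>5\sqrt5/12$.

## VII. Conclusion

We have determined the long-run outcome of FedVote with many clients. The normalization function decides how the vote compares networks, and the clipping threshold sets the price of disagreement. A sine with sufficiently rare dissent elects a global optimum, and every other choice can elect the worst network. Growing dimension, short training horizons, and adaptive optimizers such as Adam, which was used in the experiments of [1], are outside this analysis.

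## Appendix: Missing Proofs

### A. Proof of Lemma 1

Consider one coordinate in one local step. Write $u=\varphi(h)$ and $h_r=h-r\eta\varphi'(h)g$ for $r\in[0,1]$. As long as $h_r\in I$, Taylor's theorem gives
$$\varphi(h_r)-u=-r\eta\,(1-u^2)\,\kappa(u)\,\big(g+O(\eta)\big).$$
For small $\eta$, the right side is at most $(1-|u|)/2$ in absolute value. Thus $h_r$ remains in a compact subset of $I$, and the formula holds at $r=1$.

All local iterates therefore satisfy $u_i=\hat w_i+O(\eta)$ and $1-u_i^2=(1-\hat w_i^2)(1+O(\eta))$. Sum the $\tau$ steps. Since $\kappa$ is uniformly continuous and $|\hat w_i-w_i|\le2/M$,
$$\gamma_{m,i}=\kappa(w_i)\,\frac1\tau\sum_tg_{m,t,i}(w)+o(1).$$
Assumption 2 gives the claim. $\square$

### B. Proof of Theorem 1

Assumption 4 gives $\log M=o(\beta\varepsilon)$ and $\beta\varepsilon\log M=o(\beta)$. Adjacent grid values differ in angle by $O(M^{-1/2})=o(\varepsilon)$. Lemma 1 implies
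$$1\pm z_{m,i}=(1\pm\hat w_i)(1+O(\varepsilon)). \tag{8}$$
So in a unanimous coordinate, each client dissents with probability between $p_{\min}/2$ and $2p_{\min}$. In an undecided coordinate, each sign has probability at least $1/(2M)$.

We use four lemmas, proved in Appendices E to H.

**Lemma 2.** (One round) *Fix $R,\sigma_0>0$. Let $w,y$ be tallies such that $u=(\theta(y)-\theta(w))/\varepsilon$ has $\|u\|_\infty\le R$. Suppose that $j$ unanimous coordinates of $w$ acquire exactly one dissenting vote in $y$, and that its other unanimous coordinates are unchanged. Put $\Lambda=-\log P(w,y)-j\lambda\beta$. Then:*

*(a) $\Lambda\le C\beta\varepsilon\log M$.*

*(b) $\Lambda\le C\beta\varepsilon$ if $\cos\theta_i(w)\ge\varepsilon$ for all undecided coordinates of $w$.*

*(c) $\Lambda\le\beta\varepsilon\big(\frac14\|u+b(\theta(w))\|^2+o(1)\big)$ if $\cos\theta_i(w)\ge\sigma_0$ for all undecided coordinates of $w$.*

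**Lemma 3.** (Following a route) *Let $\delta>0$, and let tallies $x_M\to x$ and $y_M\to y$ in $X$. There are positive integers $k_M=O(1/\varepsilon)$ such that $P^{k_M}(x_M,y_M)\ge e^{-\beta(Q(x,y)+\delta)}$ for large $M$.*

**Lemma 4.** (Supermartingale) *Let $y\in X$ and $\delta>0$, and let $\mathcal N\supset Z$ be open. There is a continuous $\Psi$ on $X$ with $|\Psi-Q(y,\cdot)|\le\delta$ such that, for large $M$,*
$$\mathbb E\big[e^{\beta(\Psi(w')-\Psi(w))}\mid w\big]\le\begin{cases}1,&w\notin\mathcal N,\\ e^{C\beta\varepsilon},&w\in\mathcal N.\end{cases}$$

**Lemma 5.** (Balance) *Suppose that $U:X\to\mathbb R$ satisfies*
$$U(y)\le U(x)+Q(x,y)\quad\text{for all }x,y. \tag{9}$$
*Suppose also that, for all disjoint nonempty compact sets $A,B$ with $Z\subset A\cup B$,*
$$\min_{x\in A,\,y\in B}[U(x)+Q(x,y)]=\min_{x\in A,\,y\in B}[U(y)+Q(y,x)]. \tag{10}$$
*Then $U-V$ is constant.*

*Proof of Theorem 1.* Put $V_M=-\beta^{-1}\log\pi$. Stationarity gives $\pi(y)\ge\pi(x)P^k(x,y)$. By Lemma 3 and compactness of $X$,
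$$\max_{x,y\in\mathcal G_M}[V_M(y)-V_M(x)-Q(x,y)]\to0.$$
Hence the function $U_M(y)=\min_{x\in\mathcal G_M}[V_M(x)+Q(x,y)]$ on $X$ differs from $V_M$ by $o(1)$ on the grid. It satisfies (9), and $0\le\min U_M\le d\log(M+1)/\beta$. The functions $U_M$ are therefore bounded and equicontinuous.

Let $U$ be a uniform limit along a subsequence. It satisfies (9) and has minimum $0$, as does $V$. By Lemma 5 and the Arzelà–Ascoli theorem, it suffices to prove (10).

Let $A_r,B_r$ be open $r$-neighborhoods of $A,B$, with $r$ so small that they are disjoint. Put $\mathcal N=A_r\cup B_r$, and let $\zeta\ge1$ be the first positive time at which the chain $(w^{(k)})$ is in $\mathcal N$. The restriction of $\pi$ to $\mathcal N$ is invariant for the chain observed on $\mathcal N$. The two fluxes across the cut are therefore equal:
$$\Phi=\sum_{x\in A_r}\pi(x)\,\mathbb P_x(w^{(\zeta)}\in B_r)=\sum_{y\in B_r}\pi(y)\,\mathbb P_y(w^{(\zeta)}\in A_r). \tag{11}$$

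A $k$-round trajectory from $A_r$ to $B_r$ has a visit to $A_r$ whose next visit to $\mathcal N$ is in $B_r$. Thus $\pi(x)P^k(x,y)\le k\Phi$ for tallies $x\in A_r$ and $y\in B_r$. Since $\log k_M=o(\beta)$, Lemma 3 gives
$$\limsup\,(-\beta^{-1}\log\Phi)\le\min_{x\in A,\,y\in B}[U(x)+Q(x,y)]. \tag{12}$$

Next, let $y_M$ index the largest term in the second sum of (11), which has at most $(M+1)^d$ terms. Pass to a subsequence with $y_M\to y\in\overline{B_r}$, and take $\Psi$ from Lemma 4. The process $e^{\beta\Psi(w^{(k\wedge\zeta)})}$, $k\ge1$, is a supermartingale. Since $\Psi(y_M)\le\delta+o(1)$, optional stopping gives
$$\mathbb P_{y_M}(w^{(\zeta)}\in A_r)\le\exp\Big(-\beta\Big[\inf_{x\in A_r}Q(y,x)-2\delta-o(1)\Big]\Big).$$
Along this subsequence,
$$\liminf\,(-\beta^{-1}\log\Phi)\ge\inf_{x\in A_r,\,y\in B_r}[U(y)+Q(y,x)]-2\delta.$$
Compare this with (12) and let $\delta,r\to0$. The left side of (10) is at least the right side. Exchanging $A$ and $B$ gives equality. $\square$

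### C. Proof of Theorem 2

Define $F(\Gamma,w)=E(w)+\lambda\dim\Gamma$ on $X$. Since $b=\nabla_\theta E$, the cost of a route from $x$ to $y$ minus the cost of its reversal is $F(y)-F(x)$. Hence
$$F(x)+Q(x,y)=F(y)+Q(y,x).$$
This gives (9) and (10) for $F$, so $F-V$ is constant by Lemma 5. As $\lambda\ge0$, the minima of $F$ over $X$ and over the cube agree. This proves (6).

On the cube, $F$ is lower semicontinuous. If the closed orthant $\{w:s_iw_i\ge0\text{ for all }i\}$ contains no minimizer, then $F-\min F$ has a positive minimum on it. The orthant contains $e^{o(\beta)}$ tallies, including all that can elect $s$. Theorem 1 and a union bound over $s$ give the last claim. $\square$

### D. Proof of Theorem 3

**The bound (7).** Take $s$ and $w^\circ$ as in Theorem 2, with $E=a^2f$. In a unanimous coordinate of $w^\circ$, we have $s_i=w^\circ_i$. In an undecided coordinate, $|s_i-w_i^\circ|\le1$, and minimality gives $\partial_if(w^\circ)=0$. By smoothness,
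$$f(s)\le f(w^\circ)+\tfrac L2\,n(w^\circ).$$
Comparing $w^\circ$ with an optimal vertex gives $a^2f(w^\circ)+\lambda n(w^\circ)\le a^2f_*$. The two inequalities yield (7).

The remaining claims use losses $f(w)=\sum_i\ell(w_i)$ with $\ell(w)=\int_0^wg$, where $g$ is a polynomial and $g'>0$ on $[-1,1]$. Then $Z$ is finite, and Theorem 2 applies with $E=\sum_ie(w_i)$ and $e(w)=\int_0^w\kappa g$. If all minimizers of
$$F_1(w)=e(w)+\lambda\,\mathbb 1(|w|<1)$$
are negative, the vote elects $-\mathbf 1$. This is the unique worst network if $\ell(-1)>\ell(1)$.

Below, $B_Ng_0$ is the $N$th Bernstein polynomial of $g_0$ on $[-1,1]$. These polynomials preserve monotonicity and bounds on values and slopes. For bounded $g_0$, they converge at its continuity points.

**A sine with $\lambda<a^2L/2$.** Choose $2\lambda/a^2<L_0<L$. Let $g_0(w)=Lw$ for $w\le0$ and $g_0(w)=L_0w$ for $w\ge0$. Put $g=B_Ng_0+\nu$, choosing $\nu>0$ small and then $N$ large. We obtain $L_0\le g'\le L$ and $g(0)>0$, with $\ell(-1)$ and $\ell(1)$ as close as desired to $L/2$ and $L_0/2$.

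Then $F_1(\pm1)>\lambda=F_1(0)$. The minimizer of $F_1$ is therefore interior, so it is the zero of $g$, which is negative. The vote elects the worst network, and its excess loss is arbitrarily close to $d(L-L_0)/2$. Letting $L_0\downarrow2\lambda/a^2$ also shows that (7) cannot be improved.

**Other normalizations.** If $\varphi$ is not a sine, then $\kappa$ is not constant. There are then $-1<t_1<0<t_2<1$ such that the averages $\kappa_1$ and $\kappa_2$ of $\kappa$ over $[-1,t_1]$ and $[t_2,1]$ differ. Otherwise all these averages would equal one constant, and differentiating in $t_1$ and $t_2$ would make $\kappa$ constant.

Assume $\kappa_1<\kappa_2$. The other case is its mirror image under $w\mapsto-w$. Choose $1<\rho<\kappa_2/\kappa_1$ and put
$$g_0=-\frac{\rho}{1+t_1}\mathbb 1_{[-1,t_1]}+\frac1{1-t_2}\mathbb 1_{[t_2,1]}.$$
This function is nondecreasing and vanishes near $0$. Moreover, $\int g_0=1-\rho<0$ and $\int\kappa g_0=\kappa_2-\rho\kappa_1>0$. Put $g(w)=B_Ng_0(w)+\nu(1+w)$, with $\nu>0$ small and then $N$ large. By bounded convergence,
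$$g'\ge\nu,\qquad g(0)>0,\qquad\int_{-1}^1g<0<\int_{-1}^1\kappa g.$$
Multiply $g$ by a positive constant so that $g'\le L$. Now $\ell(-1)>\ell(1)$, while $F_1(1)>F_1(-1)$ and $e'>0$ on $[0,1)$. For every $\lambda$, no point of $[0,1]$ minimizes $F_1$. $\square$

### E. Proof of Lemma 2

Let $\mathrm{KL}(y\|z)$ be the relative entropy between signs with means $y$ and $z$. Consider independent signs $v_m$ with means $z_m\in(-1,1)$, and numbers $y_m\in[-1,1]$ whose average $\bar y$ is a grid value. We claim that
$$\mathbb P\Big(\frac1M\sum_mv_m=\bar y\Big)\ge\frac1{M+1}\exp\Big(-\sum_m\mathrm{KL}(y_m\|z_m)\Big). \tag{13}$$
This is immediate for $\bar y=\pm1$. Otherwise, tilt each sign by $e^{tv_m}$, choosing $t$ so that their average has mean $\bar y$. Darroch [20] proved that if a sum of independent Bernoulli variables has an integer mean, then that mean is a mode. So the event has tilted probability at least $1/(M+1)$. On the event, the log-likelihood ratio of the tilted law to the original one is $\sum_m(ty_m-\log\mathbb Ee^{tv_m})$. This is at most $\sum_m\mathrm{KL}(y_m\|z_m)$ by the variational formula for relative entropy, which proves (13).

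By Chebyshev's inequality, with probability at least $1/2$ the average of the $\gamma_m$ is within $CM^{-1/2}$ of its mean. Condition on local weights in this event. The coordinates of the next tally are then independent.

A unanimous coordinate stays unchanged with probability at least $(1-2/M)^M\ge1/16$. It acquires exactly one dissenting vote with probability at least $Mp_{\min}/32=e^{-\lambda\beta}/32$.

Fix an undecided coordinate $i$. Write $\sigma=\cos\theta_i(w)$ and $z_m=z_{m,i}$, and let $\bar z$ be the average of the $z_m$. Lemma 1 gives
$$\Delta:=y_i-\bar z=\varepsilon\sigma\,(u_i+b_i+o(1))+O(\varepsilon^2).$$
Assume $\Delta\ge0$, the other case being symmetric. Put $t=\Delta/(1-\bar z)\in[0,1]$ and $\tilde y_m=z_m+t(1-z_m)$. These numbers lie in $[-1,1]$ and average to $y_i$. By (8), $\Delta_m:=\tilde y_m-z_m=\Delta(1+O(\varepsilon))$. We have
$$\mathrm{KL}(\tilde y_m\|z_m)\le\min\left\{\frac{\Delta_m^2}{1-z_m^2},\ \ \frac{\Delta_m^2}{2\min(1-z_m^2,\,1-\tilde y_m^2)},\ \ \Delta_m(1+\log2M)\right\}.$$
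The first bound is the chi-square bound, and the second is Taylor's theorem. For the third, let $p=(1+z_m)/2\ge1/(2M)$. Convexity gives $\mathrm{KL}\le t\log(1/p)$, and $\log(1/p)\le(1-p)(1+\log(1/p))$.

If $\sigma\ge\varepsilon$, the first bound is $O(\varepsilon^2)$. If $\sigma\ge\sigma_0$, the second is $\varepsilon^2\big((u_i+b_i)^2/2+o(1)\big)$. If $\sigma<\varepsilon$, the third is $O(\varepsilon^2\log M)$. Apply (13) and multiply over coordinates. Since $M\varepsilon^2=\beta\varepsilon/2$ and $\log(M+1)=o(\beta\varepsilon)$, all three claims follow. $\square$

### F. Proof of Lemma 3

Let $\tilde Q(x,y)$ be the infimum of the numbers $c$ with the following property. For all tallies $x_M\to x$ and $y_M\to y$, there are positive integers $k_M=O(1/\varepsilon)$ with $P^{k_M}(x_M,y_M)\ge e^{-c\beta}$ for large $M$. Concatenation shows that $\tilde Q$ obeys the triangle inequality. It therefore suffices to bound $\tilde Q$ by the cost of each single move.

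**A rough bound.** Let $x,y$ lie in the same face. Use one round to move every free angle of $x_M$ to distance at least $3\varepsilon$ from $\pm\pi/2$, and reserve a final round for the corresponding move into $y_M$. In between, follow a segment in $\theta$ with steps of length $\varepsilon$, the last possibly shorter, rounding to the grid. Lemma 2(a) covers the two end rounds, and Lemma 2(b) covers the others. Since $\varepsilon\log M\to0$,
$$\tilde Q(x,y)\le C\|\theta(x)-\theta(y)\|. \tag{14}$$
In particular $\tilde Q(x,x)=0$, so from now on we may choose convenient approximating tallies.

**Changing faces.** Adding or removing a single dissenting vote changes an angle by $o(\varepsilon)$. By Lemma 2(a), passing to the larger face has $\tilde Q\le\lambda$, and passing to the smaller face has $\tilde Q=0$.

**Following a curve.** Let $x\ne y$ lie in the relative interior of a face. Let the segment between them in $\theta$ have length $r$, and let $b_{\max}$ be the maximum of $\|b\|$ on it. Traverse it with a constant velocity $u$, where $\|u\|>b_{\max}$, using $\lceil r/(\varepsilon\|u\|)\rceil$ rounds and rounding to the grid. Lemma 2(c) gives
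$$\tilde Q(x,y)\le\frac14\int_0^{r/\|u\|}\|u+b\|^2\,dt\le\frac12\int\langle b,d\theta\rangle+\frac12r\|u\|.$$
Let $\|u\|\downarrow b_{\max}$. By (14), the resulting bound extends to all segments in the closed face. Finally, sum it over polygons inscribed in a curve of finite length. As their mesh tends to zero, the sums converge to the cost of the curve. $\square$

### G. Proof of Lemma 4

Define $H(\theta,\xi)=\|\xi\|^2-\langle b(\theta),\xi\rangle$, which is convex in $\xi$. Gradients are taken within a face.

**Construction of $\Psi$.** The function $\psi=Q(y,\cdot)$ is Lipschitz in $\theta$ on each face. At a point of differentiability, the cost of a short segment gives $\langle\nabla_\theta\psi,u\rangle\le(\langle b,u\rangle+\|b\|)/2$ for every unit tangent vector $u$. Thus $\|\nabla_\theta\psi-b/2\|\le\|b\|/2$, which says that $H(\theta,\nabla_\theta\psi)\le0$. For a facet $\Gamma'$ of $\Gamma$ and $w\in\Gamma'$, we also have
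$$0\le\psi(\Gamma,w)-\psi(\Gamma',w)\le\lambda. \tag{15}$$

Regard $\psi(\Gamma,\sin\theta)$ as a periodic function of the free angles, and extend $b$ by (4). Under $\theta_i\mapsto\pi-\theta_i$, both $\partial_{\theta_i}\psi$ and $b_i$ change sign. So $H(\theta,\nabla_\theta\psi)\le0$ almost everywhere on the torus.

Let $\psi_N$ be the convolution of $\psi$ with the product Fejér kernel $K_N$. It is a trigonometric polynomial invariant under these reflections, and hence a polynomial in $w$. We have $\psi_N\to\psi$ uniformly. By Jensen's inequality,
$$H(\theta,\nabla_\theta\psi_N)\le C\int\|b(\theta)-b(\theta-t)\|K_N(t)\,dt,$$
and the right side tends to zero uniformly as $N\to\infty$.

The function $\langle b,\nabla_\theta f\rangle=\sum_i\cos^2\theta_i\,\kappa(w_i)(\partial_if)^2$ is continuous and positive on the compact set $X\setminus\mathcal N$. Hence there are $\rho,c_0>0$ with $H(\theta,\rho\nabla_\theta f)\le-c_0$ on that set. Put
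$$\Psi=(1-\nu)\psi_N+\nu\Big(\rho f+\frac\lambda2\dim\Gamma\Big),$$
choosing $\nu>0$ small and then $N$ large. Then $|\Psi-\psi|\le\delta$, and convexity gives
$$H(\theta,\nabla_\theta\Psi)\le-\nu c_0/2\quad\text{outside }\mathcal N. \tag{16}$$
On each face, $\Psi$ has a Lipschitz gradient in $w$.

If $\lambda>0$, then $\Psi$ satisfies (15) for large $N$, because the dimension term leaves a margin $\nu\lambda/2$ on each side. If $\lambda=0$, then $\psi$ does not depend on $\Gamma$. In that case we form $\psi_N$ on the full cube and restrict it to the faces. Its normal derivatives in $\theta$ vanish there, so (15) and (16) again hold.

**One round.** Let the tally $w$ have smallest face $\Gamma$ and undecided set $S$. Put $\Delta=(w'-w)_S$ and $q=\nabla_w\Psi(\Gamma,w)$. For $i\notin S$, let $k_i$ be the number of dissenting votes.

To get from $w$ to $w'$, move within $\Gamma$, free the coordinates with $k_i\ge1$, move those coordinates, and pass to the smallest face containing $w'$. By (15) for $\Psi$,
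$$\Psi(w')-\Psi(w)\le\langle q,\Delta\rangle+C\|\Delta\|^2+\sum_{i\notin S}\Big(\lambda\,\mathbb 1(k_i\ge1)+\frac{Ck_i}M\Big).$$
Given the local weights $z$, the $k_i$ and $\Delta$ are independent. Since $e^{C\beta/M}\le2$ for large $M$, each $i\notin S$ contributes to the exponential moment a factor of at most
$$1+2e^{\lambda\beta}\,\mathbb E[2^{k_i}-1\mid z]\le1+2e^{\lambda\beta}\big(e^{2Mp_{\min}}-1\big)\le14.$$

For the other two terms, apply Hölder's inequality with exponents $\alpha=1/(1-\sqrt\varepsilon)$ and $\alpha'=1/\sqrt\varepsilon$. We have $\mathbb E[\Delta\mid z]=O(\varepsilon)$, and Hoeffding's inequality gives
$$\mathbb E\big[\exp\big(M(\Delta_i-\mathbb E[\Delta_i\mid z])^2/4\big)\mid z\big]\le3.$$
As $\alpha'\beta=o(M)$, it follows that
$$\big(\mathbb E\,e^{\alpha'\beta C\|\Delta\|^2}\big)^{1/\alpha'}\le3^de^{O(\beta\varepsilon^2)}=e^{o(\beta\varepsilon)}.$$

Finally, $\alpha\beta\langle q,\Delta\rangle=2\alpha\varepsilon\sum_mY_m$, where the variables $Y_m=\langle q,(v_m-w)_S\rangle$ are independent and bounded. By Lemma 1,
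$$\mathbb EY_m=-\varepsilon\sum_{i\in S}q_i(1-w_i^2)\,\mathbb E\gamma_{m,i},\qquad\operatorname{Var}Y_m=\sum_{i\in S}q_i^2(1-w_i^2)+O(\varepsilon).$$
Since $\partial_{\theta_i}\Psi=q_i\cos\theta_i$, the second-order cumulant expansion gives
$$\log\mathbb E\,e^{\alpha\beta\langle q,\Delta\rangle}=\sum_m\big(2\alpha\varepsilon\,\mathbb EY_m+2\alpha^2\varepsilon^2\operatorname{Var}Y_m+O(\varepsilon^3)\big)=\beta\varepsilon\big(H(\theta,\nabla_\theta\Psi)+o(1)\big).$$
Combining the three estimates and using $\beta\varepsilon\to\infty$, we obtain
$$\mathbb E\big[e^{\beta(\Psi(w')-\Psi(w))}\mid w\big]\le\exp\big(\beta\varepsilon\,[H(\theta,\nabla_\theta\Psi)+o(1)]\big).$$
The lemma follows from (16) and the boundedness of $H(\theta,\nabla_\theta\Psi)$. $\square$

### H. Proof of Lemma 5

By (9), $U$ is continuous and takes a constant value $U_j$ on each $Z_j$. By (10), every partition of $[J]$ into nonempty sets $\mathcal A,\mathcal B$ satisfies
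$$\min_{j\in\mathcal A,\,k\in\mathcal B}(U_j+Q_{jk})=\min_{j\in\mathcal A,\,k\in\mathcal B}(U_k+Q_{kj}). \tag{17}$$

The numbers $T_j$ also satisfy (17). Indeed, consider the chain on $[J]$ with jump rates $e^{-tQ_{jk}}$. By the Markov chain tree theorem [6, Ch. 6], its stationary mass at $j$ is proportional to the sum, over spanning trees directed toward $j$, of the products of the rates. This sum is $e^{-tT_j+O(1)}$. Equating the fluxes across the partition and letting $t\to\infty$ gives (17) for $T$.

Suppose that $U_j-T_j$ is not constant, and let $\mathcal A$ be the set on which it attains its minimum $\mu$. Replacing $T$ by $U$ adds exactly $\mu$ to the left side of (17) and strictly more than $\mu$ to the right side. This is a contradiction, so $U_j-T_j$ is constant.

It remains to show that
$$U(y)=\min_j\,[U_j+Q(Z_j,y)]. \tag{18}$$
For $y\in Z$, this follows from (9). For $y\notin Z$, take a solution of $\dot\theta=-b(\theta)$ starting at $y$, which exists for all positive times by Peano's theorem and boundedness of $b$. It stays in its face because $|b_i|\le C|\cos\theta_i|$, and each finite part of it has cost zero. Along it, $f$ decreases at rate $\langle b,\nabla_\theta f\rangle$, which is bounded away from zero outside any neighborhood of $Z$. Since $f$ is bounded, the solution comes arbitrarily close to $Z$. Hence $\min_{x\in Z}Q(y,x)=0$, and (10) with $A=Z$ and $B=\{y\}$ gives (18). $\square$

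## References

[1] K. Yue, R. Jin, C.-W. Wong, and H. Dai, "Federated learning via plurality vote," *IEEE Trans. Neural Netw. Learn. Syst.*, arXiv:2110.02998.

[2] B. Isik, F. Pase, D. Gündüz, T. Weissman, and M. Zorzi, "Sparse random networks for communication-efficient federated learning," arXiv:2209.15328.

[3] H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein, "Training quantized nets: A deeper understanding," arXiv:1706.02379.

[4] T. Ajanthan, K. Gupta, P. H. S. Torr, R. Hartley, and P. K. Dokania, "Mirror descent view for neural network quantization," arXiv:1910.08237.

[5] A. Eamaz, "What does straight-through SGD converge to? Rounded activations and quantized weights," arXiv:2612.41547.

[6] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[7] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "What is the long-run distribution of stochastic gradient descent? A large deviations analysis," arXiv:2406.09241.

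[8] A. A. Puhalskii, "Large deviation limits of invariant measures," arXiv:2006.16456.

[9] A. Fathi and A. Siconolfi, "PDE aspects of Aubry–Mather theory for quasiconvex Hamiltonians," *Calc. Var. Partial Differential Equations*, vol. 22, 2005.

[10] B. Doerr and W. Zheng, "Sharp bounds for genetic drift in estimation of distribution algorithms," arXiv:1910.14389.

[11] R. A. Fisher, "On the dominance ratio," *Proc. Roy. Soc. Edinburgh*, vol. 42, 1922.

[12] F. A. C. C. Chalub and M. O. Souza, "Fitness potentials and qualitative properties of the Wright-Fisher dynamics," arXiv:1808.07429.

[13] S. Wright, "The distribution of gene frequencies in populations," *Proc. Natl. Acad. Sci. USA*, vol. 23, 1937.

[14] E. Aurell, M. Ekeberg, and T. Koski, "On a multilocus Wright-Fisher model with mutation and a Svirezhev-Shahshahani gradient-like selection dynamics," arXiv:1906.00716.

[15] G. Sella and A. E. Hirsh, "The application of statistical physics to evolutionary biology," *Proc. Natl. Acad. Sci. USA*, vol. 102, 2005.

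[16] S. Feng, "Poisson-Dirichlet distribution with small mutation rate," arXiv:0805.3113.

[17] R. Cerf, "Critical population and error threshold on the sharp peak landscape for the Wright-Fisher model," arXiv:1207.0673.

[18] J. Dalmau, "The Wright–Fisher model for class-dependent fitness landscapes," arXiv:1712.00279.

[19] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[20] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 35, 1964.
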